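\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage{algorithm, algorithmic}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\newcommand{\mS}{\mathcal S}
\newcommand{\mA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\gmin}{\mathrm{gap}^+_{\min}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\oQ}{\overline Q}
\newcommand{\uQ}{\underline Q}
\newcommand{\oV}{\overline V}
\newcommand{\uV}{\underline V}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\title{A Short Proof of the Gap-Dependent Bound\\ for Two-Player Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic Q-learning has logarithmic regret when a gap separates optimal actions from the others. For two-player turn-based stochastic games (2-TBSG) in the episodic tabular setting, Dou, Yang, Wang and Du bounded the expected regret of Nash Q-learning by $\mathcal O(H^6SA\log(SAT)/\gmin)$. We give a short, self-contained proof of this theorem with an explicit constant. The weighted sequences and the peeling argument of the original proof are replaced by a potential function, whose change in one update is bounded by convexity. The only outside tool is Hoeffding's inequality. We also show that one line of the original pseudo-code has to be read in the way the original proof uses it, because the bound is false under the literal reading.
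\end{abstract}

\tableofcontents

\section{Introduction}
Q-learning \cite{WD92} is the basic model-free method of reinforcement learning. With a suitable learning rate and an exploration bonus, its \textbf{total regret} over $K$ episodes is of order $\sqrt K$, up to logarithms \cite{JABJ18}. The regret is of order $\log K$ if the constant may depend on the smallest positive sub-optimality gap \cite{YYD21}.

Dou, Yang, Wang and Du \cite{DYWD22} carried the logarithmic bound over to two-player turn-based stochastic games, in which a max-player and a min-player move alternately. Their algorithm keeps an upper and a lower estimate of each equilibrium Q-value. We call the difference of the two estimates the \emph{width}. With high probability a player can make a mistake only when the width of the chosen action is at least the minimal gap. The main task is therefore to bound the sum of the large widths.

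The original proof does this in several stages. It expands each estimate over all past visits and bounds the sum of the widths against an arbitrary weight sequence, transporting the weights from each step to the next. It then sorts the widths into dyadic intervals and solves an inequality for the number in each interval. We show that all of these stages can be dropped. Our contributions are as follows.

\begin{itemize}
\item We prove the main theorem of \cite{DYWD22}, their Theorem 1, with the same learning rate, the same bonus and the same dependence on every parameter. The whole proof is in Section \ref{sec:main}. Their extensions to discounted games and to linear function approximation concern other algorithms and are not treated here.

\item The core of the proof is a deterministic bound on the total amount by which the widths exceed any given level (Lemma \ref{lem:potential}). It is obtained by looking at a single update.

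\item We resolve a discrepancy between the pseudo-code and the analysis in \cite{DYWD22}. Our theorem is for the update that their analysis uses. Appendix \ref{app:stale}, which the proof does not need, gives a counterexample for the other reading.
\end{itemize}

The technique is to subtract a threshold from each width, take the positive part, multiply by the visit count plus the episode length, and sum over the table. The multiplier is exactly the denominator of the learning rate. As a result, the visit count cancels when we apply convexity to an update, and the sum over episodes telescopes.

\section{Related Works}
\paragraph{Optimistic Q-learning} The learning rate and the bonus come from Jin et al.\ \cite{JABJ18}. Their analysis writes an estimate after $t$ visits as an average of past targets with weights $\alpha_t^i$, and exchanges the order of summation using $\sum_{t\geqslant i}\alpha_t^i=1+1/H$ for horizon $H$. The recent exposition \cite{CCF+26} follows the same strategy. Bai, Jin and Yu \cite{BJY20} introduced optimistic Nash Q-learning and analyzed it through the width.

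\paragraph{Weighted Sums and Peeling} The proof in \cite{DYWD22} adapts that of Yang, Yang and Du \cite{YYD21}, which builds on the weight sequences of \cite{DWCW19}. For a single agent, Zhang, Zheng and Xue \cite{ZZX25} obtain finer bounds that involve the individual gaps, and \cite{ZXZ26} treats variance-based bonuses. The argument of \cite{ZZX25} avoids dyadic intervals, but it keeps the expansion and the recursively defined weight sequences.

\paragraph{Clipping} The closest idea to ours is the clipping of Simchowitz and Jamieson \cite{SJ19}: at each step, an error of the order of the gap divided by the horizon can be discarded. It was brought to Q-learning by Cao and Krishnamurthy \cite{CK20}, Xu, Ma and Du \cite{XMD21}, and Golowich and Moitra \cite{GM21}. These single-agent analyses clip inside the expansion over past visits, and the last two construct auxiliary clipped value functions, which must then be compared with the real ones.

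Our thresholds are a form of clipping, and our recursion over steps has the shape of the one in \cite{JABJ18}. Our first two steps are also known arguments. Lemma \ref{lem:split} is the decomposition used in \cite{YYD21,DYWD22}. Lemma \ref{lem:conc} is the optimism argument of \cite{JABJ18,BJY20,DYWD22}, written with a noise recursion as is usual in stochastic approximation \cite{Tsi94}. The part that we believe to be new is the potential argument of Lemma \ref{lem:potential}.

\section{Preliminaries and Notations}\label{sec:prelim}
\paragraph{Setting of the Game} An episode has $L:=2H$ steps. At odd steps the max-player picks an action from $\mA_1$, and at even steps the min-player picks one from $\mA_2$. Action $a$ in state $s\in\mS$ at step $h$ yields a deterministic reward $r_h(s,a)\in[0,1]$ and a next state drawn from $\mathbb P_h(\cdot\mid s,a)$. There are $K$ episodes, and the initial state of each may depend arbitrarily on the past.

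\paragraph{General Notations} We put $S=|\mS|$, $A=|\mA_1\cup\mA_2|$, $T=LK$ and $x_+=\max(x,0)$. At step $h$, actions always range over those of the player to move. The state and action at step $h$ of episode $k$ are $s_h^k$ and $a_h^k$. A superscript $k$ on a table denotes its value at the start of episode $k$.

\paragraph{Value Functions and Gaps} For deterministic Markov policies $\pi,\mu$ of the two players, $V_1^{\pi,\mu}(s)$ is the expected total reward from the initial state $s$. The equilibrium values lie in $[0,L]$ and are given by $V^*_{L+1}=0$ and
\[
Q_h^*(s,a)=r_h(s,a)+\E_{s'\sim\mathbb P_h(\cdot\mid s,a)}V^*_{h+1}(s'),\qquad
V_h^*(s)=\begin{cases}\max_aQ_h^*(s,a)&h\text{ odd},\\ \min_aQ_h^*(s,a)&h\text{ even}.\end{cases}
\]
Let $\gap_h^+(s,a)=|V_h^*(s)-Q_h^*(s,a)|$, and let $\gmin$ be its smallest positive value over all $(h,s,a)$. If there is no positive value, the regret is zero by Lemma \ref{lem:split}, so we exclude this case.

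\paragraph{Nash Q-learning} Algorithm \ref{alg:main} keeps two tables $\oQ$ and $\uQ$. At any moment, the \emph{greedy action} $g_h(s)$ maximizes $\oQ_h(s,\cdot)$ if $h$ is odd and minimizes $\uQ_h(s,\cdot)$ if $h$ is even, with ties broken by a fixed rule. The state values are
\begin{equation}\label{eq:V}
\oV_h(s)=\oQ_h(s,g_h(s)),\qquad \uV_h(s)=\uQ_h(s,g_h(s)),\qquad \oV_{L+1}=\uV_{L+1}=0 .
\end{equation}
The tables of step $h$ change only at step $h$. Hence episode $k$ follows the policy pair $(\pi^k,\mu^k)$ that is greedy at its start.

\begin{algorithm}[!ht]
\caption{Optimistic Nash Q-learning for 2-TBSG \cite{BJY20,DYWD22}}\label{alg:main}
{\bf Initialize:} $\oQ_h(s,a)\leftarrow L$, $\uQ_h(s,a)\leftarrow0$, $N_h(s,a)\leftarrow0$ for all $(h,s,a)$.\\
{\bf Define:} $\alpha_t=\frac{L+1}{L+t}$, $\iota=\log(SAT^2)$, $b=c\sqrt{L^3\iota}$ with a constant $c\geqslant1$, and $\beta_t=b/\sqrt t$.
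\begin{algorithmic}[1]
\FOR{episode $k=1,\dots,K$}
\STATE Receive $s_1$.
\FOR{step $h=1,\dots,L$}
\STATE Play $a_h=g_h(s_h)$ and observe $s_{h+1}$.
\STATE $t=N_h(s_h,a_h)\leftarrow N_h(s_h,a_h)+1$.
\STATE $\oQ_h(s_h,a_h)\leftarrow(1-\alpha_t)\oQ_h(s_h,a_h)+\alpha_t[r_h(s_h,a_h)+\oV_{h+1}(s_{h+1})+\beta_t]$.
\STATE $\uQ_h(s_h,a_h)\leftarrow(1-\alpha_t)\uQ_h(s_h,a_h)+\alpha_t[r_h(s_h,a_h)+\uV_{h+1}(s_{h+1})-\beta_t]$.
\STATE Recompute $g_h(s_h)$, and then $\oV_h(s_h)$ and $\uV_h(s_h)$ by \eqref{eq:V}.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{On the Value Update} In \cite[Algorithm 1, line 9]{DYWD22}, the state values are printed with the action just played in place of the recomputed greedy action. Their proof, however, uses \eqref{eq:V}: its Appendix A replaces $(\oV^k_{h+1}-\uV^k_{h+1})(s^k_{h+1})$ by the width of the action about to be played. Rule \eqref{eq:V} is also the rule of \cite{BJY20}. We adopt it, and we show in Appendix \ref{app:stale} that the printed line, taken literally, would make the theorem false.

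\paragraph{Hoeffding's Inequality} Let $\xi_1,\dots,\xi_t$ be independent and centered, each with values in an interval of length $L$. For constants $\lambda_i$, not all zero, and $x>0$, the probability that $|\sum_i\lambda_i\xi_i|>x$ is at most $2\exp\big(-2x^2/(L^2\sum_i\lambda_i^2)\big)$ \cite{Hoe63}.

\section{Regret Bound of Episodic 2-TBSG}\label{sec:main}
As in \cite{DYWD22}, the total regret is
\[
\Reg(K)=\sum_{k=1}^K\left|\left(V_1^*-V_1^{\pi^k,\mu^k}\right)(s_1^k)\right| .
\]

\begin{Theorem}[Main Theorem: Logarithmic Regret of Nash Q-learning]\label{thm:main}
For every episodic 2-TBSG and every $K\geqslant1$, Algorithm \ref{alg:main} satisfies
\[
\E[\Reg(K)]\leqslant\frac{80\,c^2\,(2H)^6SA\log(SAT^2)}{\gmin}=\mathcal O\left(\frac{H^6SA\log(SAT)}{\gmin}\right).
\]
\end{Theorem}

Define the widths and the sum of the gaps by
\[
W_h^k=\oQ_h^k-\uQ_h^k,\qquad w_h^k=W_h^k(s_h^k,a_h^k),\qquad w_{L+1}^k=0,\qquad G=\sum_{k=1}^K\sum_{h=1}^L\gap_h^+(s_h^k,a_h^k).
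\]
We bound the regret by the gaps, the gaps by the widths, and the widths by a potential.

\subsection{First Step: From the Regret to the Gaps}
\begin{Lemma}[Regret Decomposition]\label{lem:split}
$\E[\Reg(K)]\leqslant\E[G]$.
\end{Lemma}
\begin{proof}
Let $\E_k$ be the expectation given the history up to and including $s_1^k$. By the definition of $Q^*$ and telescoping,
\begin{align*}
\E_k\sum_{h=1}^L\left[V_h^*(s_h^k)-Q_h^*(s_h^k,a_h^k)\right]
&=\E_k\sum_{h=1}^L\left[V_h^*(s_h^k)-V_{h+1}^*(s_{h+1}^k)-r_h(s_h^k,a_h^k)\right]\\
&=\left(V_1^*-V_1^{\pi^k,\mu^k}\right)(s_1^k).
\end{align*}
Apply the triangle inequality, sum over $k$ and take expectations.
\end{proof}

\subsection{Second Step: From the Gaps to the Widths}
\begin{Lemma}[Concentration]\label{lem:conc}
With probability at least $1-2/T$, we have $\gap_h^+(s_h^k,a_h^k)\leqslant w_h^k$ for all $k$ and $h$.
\end{Lemma}
\begin{proof}
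Call the tables \emph{valid} if $\uQ\leqslant Q^*\leqslant\oQ$ in every entry. For valid tables,
\begin{equation}\label{eq:sandwich}
\uV_h(s)\leqslant V_h^*(s)\leqslant\oV_h(s).
\end{equation}
Indeed, for odd $h$ we have $\uV_h(s)\leqslant Q_h^*(s,g_h(s))\leqslant V_h^*(s)\leqslant\max_a\oQ_h(s,a)=\oV_h(s)$, and even $h$ is symmetric. So if the tables are valid at the start of episode $k$, then $V_h^*(s_h^k)$ and $Q_h^*(s_h^k,a_h^k)$ both lie in $[\uV_h^k(s_h^k),\oV_h^k(s_h^k)]$, an interval of length $w_h^k$. It suffices to show that the tables stay valid.

For each triple $(h,s,a)$, draw in advance independent states $s'_1,\dots,s'_K\sim\mathbb P_h(\cdot\mid s,a)$, and use $s'_t$ as the next state at its $t$-th visit. This does not change the law of the run. Put
\[
\xi_t=r_h(s,a)+V^*_{h+1}(s'_t)-Q_h^*(s,a),\qquad Z_0=0,\qquad Z_t=(1-\alpha_t)Z_{t-1}+\alpha_t\xi_t .
\]
Since $\alpha_1=1$ and $(1-\alpha_t)\alpha_{t-1}=\frac{t-1}{L+t-1}\alpha_t\leqslant\alpha_t$, induction shows that $Z_t$ is a fixed convex combination of $\xi_1,\dots,\xi_t$ with all coefficients at most $\alpha_t$. Their squares thus sum to at most $\alpha_t\leqslant2L/t$, and Hoeffding's inequality gives $\Pr(|Z_t|>\beta_t)\leqslant2e^{-c^2\iota}\leqslant2/(SAT^2)$. There are at most $SAT$ choices of $(h,s,a,t)$, so with probability at least $1-2/T$ we have $|Z_t|\leqslant\beta_t$ for all of them.

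On this event we show, by induction over the updates, that the tables are valid and that every entry with $t\geqslant1$ visits satisfies
\begin{equation}\label{eq:invariant}
(\oQ_h-Q_h^*)(s,a)\geqslant Z_t+\beta_t,\qquad(\uQ_h-Q_h^*)(s,a)\leqslant Z_t-\beta_t .
\end{equation}
This holds initially. Consider the $t$-th update of an entry. By \eqref{eq:sandwich}, the induction hypothesis and the fact that $\beta_t$ decreases, the new value of $(\oQ_h-Q_h^*)(s,a)$ is at least
\[
(1-\alpha_t)(Z_{t-1}+\beta_t)+\alpha_t(\xi_t+\beta_t)=Z_t+\beta_t .
\]
(For $t=1$ the old value has coefficient zero.) The bound for $\uQ$ is symmetric. Since $|Z_t|\leqslant\beta_t$, \eqref{eq:invariant} keeps the tables valid.
\end{proof}

\subsection{Third Step: A Potential for the Widths}
\begin{Lemma}[Potential Argument]\label{lem:potential}
On every run, for every step $h$ and every $\varepsilon>0$,
\[
\sum_{k=1}^K(w_h^k-\varepsilon)_+\leqslant3SAL^2\left(1+\frac{6b^2}{\varepsilon}\right).
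\]
\end{Lemma}
\begin{proof}
Let $\eta=\varepsilon/L$ and $f_h(x)=\big(x-(L+1-h)\eta\big)_+$. Each $f_h$ is convex, and $f_h(x+y)\leqslant f_{h+1}(x)+(y-\eta)_+$ for all real $x,y$. As $f_h(x)\geqslant(x-\varepsilon)_+$, it suffices to bound $X_h:=\sum_{k=1}^Kf_h(w_h^k)$. Define the potential
\[
\Phi_h^k=\sum_{s,a}\big(L+N_h^k(s,a)\big)\,f_h\big(W_h^k(s,a)\big).
\]
In episode $k$ only the term of $(s_h^k,a_h^k)$ changes. Say its count goes from $t-1$ to $t$. Subtracting the two updates and using \eqref{eq:V}, we see that its width goes from $w_h^k$ to
\[
w'=\frac{t-1}{L+t}\,w_h^k+\frac{L+1}{L+t}\,\big(w_{h+1}^k+2\beta_t\big).
\]
The two properties of $f_h$ now give
\begin{align}
\Phi_h^{k+1}-\Phi_h^k&=(L+t)f_h(w')-(L+t-1)f_h(w_h^k)\notag\\
&\leqslant-Lf_h(w_h^k)+(L+1)\left[f_{h+1}(w_{h+1}^k)+(2\beta_t-\eta)_+\right].\label{eq:drift}
\end{align}
Sum over $k$. We have $\Phi_h^1\leqslant SAL^2$ and $\Phi_h^{K+1}\geqslant0$. Each value of $t$ occurs at most once for each pair $(s,a)$, and
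\[
\sum_{t\geqslant1}(2\beta_t-\eta)_+\leqslant\int_0^{4b^2/\eta^2}\left(\frac{2b}{\sqrt x}-\eta\right)dx=\frac{4b^2}{\eta}.
\]
Dividing by $L$, and using $1+1/L\leqslant3/2$ in the bonus term, we get
\[
X_h\leqslant\left(1+\frac1L\right)X_{h+1}+SAL\left(1+\frac{6b^2}{\varepsilon}\right).
\]
Since $X_{L+1}=0$ and $(1+1/L)^L\leqslant3$, at most $L$ iterations of this inequality prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\varepsilon=\gmin/2$. Every gap $x$ is either $0$ or at least $2\varepsilon$, so $x\leqslant2(x-\varepsilon)_+$. On the event of Lemma \ref{lem:conc}, Lemma \ref{lem:potential} therefore gives
\[
G\leqslant2\sum_{h=1}^L\sum_{k=1}^K(w_h^k-\varepsilon)_+\leqslant6SAL^3\left(1+\frac{12b^2}{\gmin}\right).
\]
The complementary event has probability at most $2/T$, and $G\leqslant TL$ always. By Lemma \ref{lem:split} and $\gmin\leqslant L\leqslant b^2$,
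\[
\E[\Reg(K)]\leqslant6SAL^3\left(1+\frac{12b^2}{\gmin}\right)+2L\leqslant\frac{80\,SAL^3b^2}{\gmin}.
\]
Substituting $b^2=c^2L^3\iota$ and $L=2H$ completes the proof.
\end{proof}

\paragraph{Connection with the Peeling Argument.} The counting estimate at the center of the original proof \cite[Lemma 3]{DYWD22} was not needed above, but it follows at once. Each width of size at least $2\varepsilon$ contributes at least $\varepsilon$ to the sum in Lemma \ref{lem:potential}. So for $0<\varepsilon\leqslant L$, only $\mathcal O(H^6SA\iota/\varepsilon^2)$ pairs $(k,h)$ have $w_h^k\geqslant2\varepsilon$.

\section{Conclusion}
The logarithmic regret of Nash Q-learning in episodic turn-based games follows from optimism and the one-step inequality \eqref{eq:drift}. A natural next question is whether thresholds that vary with the state and action give an equally short proof of the fine-grained bounds of \cite{ZZX25}.

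\appendix
\section{A Counterexample for the Literal Value Update}\label{app:stale}
This appendix only justifies the reading adopted in Section \ref{sec:prelim}. Consider the variant of Algorithm \ref{alg:main} in which $\oV_h$ and $\uV_h$, for $h\leqslant L$, start at $L$ and $0$ and are overwritten by the updated entries $\oQ_h(s_h,a_h)$ and $\uQ_h(s_h,a_h)$ of the action just played. When a bad action is played for the last time, the stored value can land on the wrong side of $V^*$. We arrange for this to happen many times in a row.

\begin{Proposition}
Fix $c\geqslant1$. For all large $n$ there is a deterministic game with $H=2$, $S=4$, $A=n+2$ and $\gmin=\Omega(1/\log^2n)$, together with a sequence of $K=n^2$ initial states, on which the variant has regret $\Omega(n^2/\log^2n)$. The bound of Theorem \ref{thm:main} for this game is $\mathcal O(n\log^3n)$.
\end{Proposition}

\begin{proof}
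\emph{Parameters.} Here $L=4$ and $b^2=\Theta(\log n)$. Let $B_0=0$ and $B_t=(1-\alpha_t)B_{t-1}+\alpha_t\beta_t$. Induction gives $\beta_t\leqslant B_t\leqslant2\beta_t$ for $t\geqslant1$; the step for the upper bound is $2\sqrt{t(t-1)}+5\leqslant2(t+4)$. Hence, for $t\geqslant2$,
\[
B_{t-1}-B_t=\alpha_t(B_{t-1}-\beta_t)\geqslant\alpha_t(\beta_{t-1}-\beta_t)>0 .
\]
Put $m=\lceil16b^2\rceil+1$, $d=(B_{m-1}-B_m)/2$ and $\rho=\frac12+d+B_m$, so that
\[
\rho-B_{m-1}=\tfrac12-d,\qquad\rho-B_m=\tfrac12+d .
\]
Since $B_{m-1}\leqslant\frac12$, we have $d\leqslant\frac14$ and $\rho\leqslant1$. Also $d=\Omega(bm^{-5/2})=\Omega(1/\log^2n)$, so $B_n<d/8$ for large $n$.

\emph{The game.} The max-player has one action, so only the lower tables affect play. The min-player has actions $a_0,\dots,a_n$, and ties go to the smallest index. The states are $u,v,y,z$. The state stays unchanged, with two exceptions: at step 2 the actions $a_1,\dots,a_n$ move $v$ to $y$, and at step 3 both $u$ and $v$ move to $z$. The only nonzero rewards are
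\[
r_4(z,a_0)=\tfrac12,\qquad r_4(z,a_i)=\rho\quad(i\geqslant1),\qquad r_4(y,\cdot)=\tfrac{1+d}2 .
\]
The positive gaps are $d+B_m$, at step 4 in $z$, and $d/2$, at step 2 in $v$. Thus $\gmin=d/2$. The run is deterministic, so the initial states described next can be fixed in advance.

\emph{First phase.} Start at $u$, up to and including the first episode in which some $a_i$ with $i\geqslant1$ is played at $z$ for the $m$-th time. After $t\geqslant1$ plays, an action $a$ has estimate $\uQ_4(z,a)=r_4(z,a)-B_t$. At every choice in this phase, the estimates of $a_1,\dots,a_n$ are therefore at most $\frac12-d$. As $B_n<d$, action $a_0$ is played at $z$ at most $n$ times, and the phase lasts at most $n(m+1)$ episodes.

At the last choice of the phase the smallest estimate equals $\frac12-d$. So each of $a_1,\dots,a_n$ has been played exactly $m-1$ times, and by the tie rule the estimate of $a_0$ is larger. This visit to $z$ and the next $n-1$ visits thus play $a_1,\dots,a_n$ in turn, and each stores $\uV_4(z)=\frac12+d$.

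\emph{Second phase.} Start all remaining episodes at $v$. Now $z$ is reached exactly when $a_0$ is played at step 2. In the $j$-th such episode, for $j\leqslant n$, step 3 reads $\uV_4(z)=\frac12+d$ and stores $\uV_3(v)=\frac12+d-B_j$. The target in the $j$-th update of $\uQ_2(v,a_0)$ is therefore $-\beta_1$ for $j=1$, and $\frac12+d-B_{j-1}-\beta_j$ for $2\leqslant j\leqslant n$. In both cases it is at least $\frac12+d-4\beta_j$, because $\beta_1\geqslant1$ and $B_{j-1}\leqslant3\beta_j$. If $n$ such updates occur, then after them
\[
\uQ_2(v,a_0)\geqslant\tfrac12+d-4B_n>\tfrac{1+d}2 .
\]
The other actions lead to $y$, so their lower estimates never exceed $\frac{1+d}2$. Hence $a_0$ is played at step 2 at most $n$ times in this phase. Every other episode of the phase has regret $d/2$, and so
\[
\Reg(K)\geqslant\big(n^2-n(m+2)\big)\frac d2=\Omega\left(\frac{n^2}{\log^2n}\right).\qedhere
\]
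\end{proof}

\end{document}
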